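\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Derivation of the Optimal Insurance Contract for Renewable Energy Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Wang, Huang, and Lin studied a regulated utility that chooses a renewable capacity together with a menu of insurance premiums for lost load. In their model, shortages are shared proportionally, and users' values of lost load are ordered and at least the electricity price. When the required profit is attainable, they showed that the optimum falls into three price regimes, and that insurance raises neither the social cost nor the users' total cost. We give a shorter, self-contained proof. The feasible pairs of capacity and total premium form the region above two curves and below a third. Each regime follows by a direct comparison on these curves, and both cost guarantees follow from one chain of inequalities. The three-regime description holds for at least one optimum. If the socially optimal capacity is unique, it holds for every optimum, except when all users have the same value of lost load and the price exceeds the upper threshold. In that case some optima earn more than the required profit.
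\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A utility that relies on wind and solar power will sometimes fail to meet demand. How much capacity it should build depends on what these failures cost its users, which only the users know. Reliability insurance connects the two sides: users select a level of compensation, and their premiums help to pay for capacity.

Zhao \textit{et al.} \cite{zhao} formulated the joint choice of premiums and capacity as a non-convex program. Their main result \cite[Prop.~1]{zhao} describes its solution at low, medium, and high electricity prices. From it they deduce two cost guarantees \cite[Props.~2 and~3]{zhao}. The statements are simple, but the proof has to determine by contradiction which constraints bind. This suggests the following question:

\begin{itemize}
\item Can the optimal contract and its benefits be read directly from the feasible set?
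\end{itemize}

\subsection{Related works}

Chao and Wilson \cite{chao} studied priority service and its implementation through insurance. Viewing a premium as the expected compensation plus a separate charge, as we do in Appendix~I, is familiar from that theory. Doucet and Oren \cite{doucet} and Fumagalli \textit{et al.} \cite{fumagalli} considered insurance against distribution outages. Billimoria \textit{et al.} \cite{billimoria} linked insurance to the procurement of reserves. Huang \textit{et al.} \cite{review} give a recent survey.

The closest work is the appendix of \cite{zhao}, which contains the only earlier proof of these results that we know. It first shows by perturbation that the profit constraint binds. For low and high prices, it then introduces an auxiliary function that depends on the binding pattern of a supposed optimum. It uses the concavity and monotonicity of three differences of functions, and derives three contradictions from the intermediate value theorem. The social-cost guarantee takes a further pass through the three regimes.

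We borrow from that proof the elimination of all premiums except those of Type~1, the three curves (called $f^l$, $f^u$, and $g$ there), and the idea for medium prices. We derive all of these again. The new step is to leave the profit constraint as an inequality. The least total premium at a given capacity is then the maximum of two known functions, and none of the arguments in the previous paragraph is needed. Minimizing over some variables first is itself a standard device \cite{boyd}.

\subsection{Main results}

We use the model of \cite{zhao}, restated in Section~\ref{sec:model}, and assume that the required profit is attainable. We prove Theorem~1 and Propositions~1--3 of \cite{zhao}, and keep their numbering.

\begin{itemize}
\item \textit{Solution structure:} In each price regime we exhibit a contract and verify that it is optimal. The verification uses only continuity, the monotonicity of two curves, and the convexity of the third.

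\item \textit{Benefits of insurance:} Both cost guarantees hold at every optimum, by a single chain of inequalities. The solution structure is not used.

\item \textit{Treatment of ties:} When the socially optimal capacity is unique, as \cite{zhao} presumes, we determine exactly when the structure holds for all optima. The only exception is that of identical values of lost load at a price above the upper threshold.
\end{itemize}

\section{System Model}\label{sec:model}

A single utility serves finitely many users over a finite set $\mathcal{T}$ of periods. All parties evaluate expected costs.

\subsection{Users}

User $i$ has demand $D_i^t\ge0$ in period $t$ and a private type in $\mathcal{K}=\{1,\dots,K\}$. A user of type $k$ has value of lost load (VOLL) $V_k^t$, where $V_1^t\le\dots\le V_K^t$. We write $D_k^t$ for the aggregate demand of type $k$, $D_a^t=\sum_kD_k^t>0$ for the total demand, and $\bar D=\sum_tD_a^t$. Users are \textit{homogeneous} if $V_k^t=V_1^t$ whenever $D_k^t>0$.

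\subsection{Utility}

The utility builds capacity $r\ge0$ at unit cost $c_r>0$. It bills delivered energy at a fixed price $p$, with $0\le p\le V_1^t$ for all $t$. The supply is $s^t=\min(D_a^t,r\Theta^t)$, where the random variable $\Theta^t$ has support $[0,1]$. User $i$ receives the proportional share $D_i^ts^t/D_a^t$. All users therefore lose the same expected fraction of their demand,
\begin{align}
q^t(r):=\E\Big[1-\frac{s^t}{D_a^t}\Big]=\E\Big[\Big(1-\frac{r\Theta^t}{D_a^t}\Big)^{+}\Big].
\end{align}
The last expression shows that $q^t$ is continuous and convex. It is strictly decreasing, because $\Pr(0<\Theta^t<\epsilon)>0$ for every $\epsilon>0$.

\section{Insurance Contract Design}

\subsection{Contract items}

Item $m\in\mathcal{K}$ charges a premium $\pi_m^t$ per unit of demand and pays $V_m^t-p$ per unit of lost load.

\subsection{Users' problem}

The cost of user $i$ of type $k$, without insurance and with item $m$ respectively, is
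\begin{align}
CU_i(0)&=\sum_tD_i^t\big[p+(V_k^t-p)q^t\big],\label{eq:cu0}\\
CU_i(m)&=CU_i(0)+\sum_tD_i^t\big[\pi_m^t-(V_m^t-p)q^t\big].\label{eq:cum}
\end{align}
In particular, $CU_i(k)=\sum_tD_i^t(p+\pi_k^t)$.

\subsection{Utility's problem}

\begin{defi}[Validity]
A contract is valid if, for each user $i$ of each type $k$, it satisfies individual rationality (IR), $CU_i(k)\le CU_i(0)$, and incentive compatibility (IC), $CU_i(k)\le CU_i(m)$ for all $m\in\mathcal{K}$.
\end{defi}

\begin{thm}\label{thm:valid}
A contract is valid if, for all $t\in\mathcal{T}$ and $k,m\in\mathcal{K}$,
\begin{align}
\textbf{IC}:\quad&\pi_k^t-\pi_m^t=(V_k^t-V_m^t)\,q^t(r),\label{eq:IC}\\
\textbf{IR}:\quad&0\le\pi_k^t\le(V_k^t-p)\,q^t(r).\label{eq:IR}
\end{align}
\end{thm}

Let $P=\sum_{k,t}\pi_k^tD_k^t$ be the total premium. When all users take their own items, their total cost is $p\bar D+P$. The utility's profit without and with insurance is
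\begin{align}
f^{\text{No}}(r)&=p\sum_t\E[s^t]-c_rr,\\
f^{\text{Ins}}(r,\bm\pi)&=f^{\text{No}}(r)+P-\sum_{k,t}(V_k^t-p)D_k^tq^t(r).
\end{align}
The regulated utility minimizes the users' total cost while earning at least $\xi\ge0$.

\smallskip
\textbf{Problem-Ins:}
\begin{align*}
\min_{r\ge0,\;\bm\pi}~P\quad\text{s.t.}\quad f^{\text{Ins}}(r,\bm\pi)\ge\xi,~\eqref{eq:IC},~\eqref{eq:IR}.
\end{align*}

\section{Benchmarks}

\subsection{Social-optimum benchmark (SO)}

The social cost adds the expected cost of lost load to the cost of capacity.\footnote{In \cite{zhao} the lost-load term is described in this way, but is written with nearly the same symbol as the reimbursement, whose weights are $V_k^t-p$. The proof there needs the weights $V_k^t$. Section~\ref{sec:ex} shows that Proposition~\ref{prop:main} would be false with the other weights.}

\smallskip
\textbf{Problem-SO:}
\begin{align}
\min_{r\ge0}~C^{\text{SO}}(r):=c_rr+\sum_{k,t}V_k^tD_k^tq^t(r).\label{eq:SO}
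\end{align}
The objective is continuous, convex, and at least $c_rr$, so it has a minimizer. Fix any minimizer $r^\dagger$.

\subsection{No-insurance benchmark (NoIns)}

Without insurance, the utility builds as much as the profit requirement allows.

\smallskip
\textbf{Problem-NoIns:}
\begin{align}
r^\ddagger:=\max\{r\ge0:~f^{\text{No}}(r)\ge\xi\}.
\end{align}

\section{Analysis of Insurance Contract}

We first describe the feasible set, and then state the solution structure and the cost guarantees. The proofs are in the appendices.

\subsection{Solution method}

Define
\begin{align}
l(r)&=\sum_{k,t}(V_k^t-V_1^t)D_k^tq^t(r),\\
u(r)&=\sum_{k,t}(V_k^t-p)D_k^tq^t(r),\\
g(r)&=C^{\text{SO}}(r)-p\bar D+\xi.
\end{align}
All three functions are continuous. The functions $l$ and $u$ are non-increasing, and $0\le l\le u$. If users are homogeneous then $l\equiv0$, and otherwise $l$ is strictly decreasing. The function $g$ is the social cost plus a constant, so by convexity it is non-increasing on $[0,r^\dagger]$ and non-decreasing on $[r^\dagger,\infty)$.

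Substituting $\sum_t\E[s^t]=\bar D-\sum_{k,t}D_k^tq^t$ into the two profits gives
\begin{align}
f^{\text{No}}-\xi=u-g,\qquad f^{\text{Ins}}-\xi=P-g.\label{eq:acc}
\end{align}

\begin{lem}[Feasible set]\label{lem}
A pair $(r,P)$ with $r\ge0$ arises from a feasible solution of \textbf{Problem-Ins} if and only if
\begin{align}
\max\{l(r),g(r)\}\le P\le u(r).\label{eq:region}
\end{align}
For such a solution, $P=u(r)$ if and only if all upper bounds in \eqref{eq:IR} are attained, and $P=l(r)$ if and only if $\pi_1^t=0$ for all $t$.
\end{lem}

\textbf{Problem-Ins} thus amounts to minimizing $\max\{l,g\}$ over the capacities where $g\le u$. By \eqref{eq:acc}, these are exactly the feasible capacities of \textbf{Problem-NoIns}.

Let $s^{t\dagger}$ be the supply at capacity $r^\dagger$. The two price thresholds are
\begin{align}
\underline L&=\frac{c_rr^\dagger+\xi}{\sum_t\E[s^{t\dagger}]},\\
\overline L&=\frac{\xi+c_rr^\dagger+\sum_tV_1^t(D_a^t-\E[s^{t\dagger}])}{\bar D},
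\end{align}
where we set $\underline L=+\infty$ if $r^\dagger=0$.

\begin{prop}[Solution structure]\label{prop:main}
If \textbf{Problem-Ins} is feasible, it has an optimal solution $(r^*,\bm\pi^*)$ with $f^{\text{Ins}}(r^*,\bm\pi^*)=\xi$ and the following properties.
\begin{itemize}
\item[(a)] If $\underline L<p<\overline L$, then $r^*=r^\dagger$.
\item[(b)] If $p\le\underline L$, then $r^*=r^\ddagger$, and all upper bounds in \eqref{eq:IR} are attained.
\item[(c)] If $p\ge\overline L$, then $\pi_1^{t*}=0$ for all $t$, and $r^*=r^\circ$, the largest $r\ge0$ such that
\begin{align}
f^{\text{No}}(r)-\sum_t(V_1^t-p)\,\E[D_a^t-s^t]\ge\xi.\label{eq:high}
\end{align}
\end{itemize}
If $r^\dagger$ is the unique solution of \textbf{Problem-SO}, then every optimal solution has profit $\xi$ and satisfies (a)--(c), unless users are homogeneous and $p>\overline L$.
\end{prop}

The exception is not mentioned in \cite{zhao}, but it cannot be avoided. Whenever it applies, capacity $r^\dagger$ with zero premiums is also optimal and earns more than $\xi$ (Appendix~III.C).

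\subsection{Benefits of insurance contract}

\begin{prop}[Social cost]\label{prop:social}
Every optimal solution of \textbf{Problem-Ins} satisfies $C^{\text{SO}}(r^*)\le C^{\text{SO}}(r^\ddagger)$.
\end{prop}

\begin{prop}[Users' cost]\label{prop:users}
At every optimal solution of \textbf{Problem-Ins}, the users' total cost is at most their total cost without insurance at capacity $r^\ddagger$.
\end{prop}

The reason is that the utility can reproduce the \textbf{NoIns} outcome by building $r^\ddagger$ and charging each user the expected reimbursement. At the optimum, users therefore bear no more in total than under \textbf{NoIns}, and the utility earns no less. The social cost is the users' total cost minus the profit, so it cannot rise either.

\section{Numerical Example}\label{sec:ex}

\subsection{Setup}

Take one user and one period, with unit demand, VOLL $8$, $c_r=1$, $\xi=0$, and $\Theta$ uniform on $[0,1]$. Then $q(r)=1-r/2$ for $r\le1$ and $q(r)=1/(2r)$ for $r\ge1$. The social cost $r+8q(r)$ has the unique minimizer $r^\dagger=2$. Hence $\underline L=8/3$ and $\overline L=4$.

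\subsection{Impact of the electricity price}

\subsubsection{Low price} At $p=9/4$, we have $r^*=r^\ddagger=3/2$. The premium is $u(3/2)=23/12$.

\subsubsection{Medium price} At $p=3$, the only optimum is $r^*=2$ with premium $1$. The user's cost is $4$, against about $4.06$ without insurance.

If \eqref{eq:SO} had the weight $8-p$ in place of $8$, its minimizer would be $\sqrt{5/2}$, and the thresholds would be about $2.31$ and $4.11$. Part (a) would then wrongly give $r^*=\sqrt{5/2}$.

\subsubsection{High price} At $p=5$, every $r\in[1,4]$ is optimal with zero premium. Proposition~\ref{prop:main} selects $r^\circ=4$, where the profit is $0$. At $r=2$ the profit is $1$, so the exceptional case does occur.

\section{Conclusion}

In the model of \cite{zhao}, the constraints on capacity and total premium reduce to $\max\{l,g\}\le P\le u$. When this region is nonempty, an optimal contract for each price regime and both cost guarantees follow by direct comparison. The reduction relies on proportional sharing of shortages and on conditions \eqref{eq:IC}--\eqref{eq:IR}. We have not considered other rationing rules or risk-averse users.

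\section*{Appendix I. Proof of Theorem \ref{thm:valid}}

By \eqref{eq:IC}, the bracket in \eqref{eq:cum} does not depend on $m$. By \eqref{eq:IR}, it is at most zero. Hence $CU_i(k)=CU_i(m)\le CU_i(0)$ for all $m\in\mathcal{K}$. \qed

\section*{Appendix II. Proof of Lemma \ref{lem}}

Condition \eqref{eq:IC} says that $\pi_k^t=\pi_1^t+(V_k^t-V_1^t)q^t$ for all $k$ and $t$. Then $\pi_k^t\ge\pi_1^t$, and the slack in the upper bound of \eqref{eq:IR} is the same for all $k$. So \eqref{eq:IR} reduces to $0\le\pi_1^t\le(V_1^t-p)q^t$ for all $t$.

As $(\pi_1^t)_t$ ranges over this box, $P=l(r)+\sum_tD_a^t\pi_1^t$ ranges over $[l(r),u(r)]$. Since every $D_a^t>0$, the endpoints are attained exactly at the bottom and top corners of the box. By \eqref{eq:acc}, the profit constraint is $P\ge g(r)$. \qed

\section*{Appendix III. Proof of Proposition \ref{prop:main}}

By \eqref{eq:acc} and $u-l=\sum_t(V_1^t-p)\E[D_a^t-s^t]$, we have
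\begin{align*}
r^\ddagger&=\max\{r\ge0:~g(r)\le u(r)\},\\
r^\circ&=\max\{r\ge0:~g(r)\le l(r)\}.
\end{align*}
The three functions are continuous, $l$ and $u$ are bounded, and $g(r)\to\infty$. So each maximum exists when its set is nonempty, and the inequality is tight there:
\begin{align}
g(r^\ddagger)=u(r^\ddagger),\qquad g(r^\circ)=l(r^\circ).\label{eq:tight}
\end{align}
By feasibility and Lemma~\ref{lem}, $r^\ddagger$ exists and no feasible capacity exceeds it.

The same two identities, evaluated at $r^\dagger$, give
\begin{align*}
u(r^\dagger)-g(r^\dagger)&=p\textstyle\sum_t\E[s^{t\dagger}]-c_rr^\dagger-\xi,\\
l(r^\dagger)-g(r^\dagger)&=\bar D\,(p-\overline L).
\end{align*}
Thus $p\le\underline L$ is equivalent to $g(r^\dagger)\ge u(r^\dagger)$, and $p\ge\overline L$ is equivalent to $g(r^\dagger)\le l(r^\dagger)$.

\subsection*{A. An optimal solution}

It is enough to check that the proposed capacity $r^*$ satisfies $l(r^*)\le g(r^*)\le u(r^*)$ and
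\begin{align}
\max\{l(r),g(r)\}\ge g(r^*)\quad\text{for }0\le r\le r^\ddagger.\label{eq:cert}
\end{align}
Indeed, Lemma~\ref{lem} then shows that $r^*$ with total premium $P^*=g(r^*)$ is feasible and optimal, and \eqref{eq:acc} shows that its profit is $\xi$.

\smallskip
\textit{(a)} Here $l(r^\dagger)<g(r^\dagger)<u(r^\dagger)$, and \eqref{eq:cert} holds because $r^\dagger$ minimizes $g$.

\smallskip
\textit{(b)} We have $g(r^\ddagger)=u(r^\ddagger)\ge l(r^\ddagger)$. If $r^\ddagger\le r^\dagger$, then $g$ is non-increasing on $[0,r^\ddagger]$. If $r^\ddagger>r^\dagger$, then
\[
g(r^\ddagger)=u(r^\ddagger)\le u(r^\dagger)\le g(r^\dagger),
\]
so $r^\ddagger$ is a second minimizer of $g$. Either way \eqref{eq:cert} holds. Since $P^*=u(r^*)$, all upper bounds in \eqref{eq:IR} are attained.

\smallskip
\textit{(c)} Since $g(r^\dagger)\le l(r^\dagger)$, the capacity $r^\circ$ exists and $r^\circ\ge r^\dagger$. We have $g(r^\circ)=l(r^\circ)\le u(r^\circ)$, and
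\begin{align*}
l(r)&\ge l(r^\circ)=g(r^\circ)&&\text{for }r\le r^\circ,\\
g(r)&\ge g(r^\circ)&&\text{for }r\ge r^\circ.
\end{align*}
This gives \eqref{eq:cert}. Since $P^*=l(r^*)$, all Type-1 premiums vanish.

\subsection*{B. All optimal solutions}

Suppose that $r^\dagger$ is unique. Then the convex function $g$ is strictly monotone on each side of $r^\dagger$, and the second alternative in (b) cannot occur. Hence \eqref{eq:cert} is strict for $r\ne r^*$ in (a) and (b).

It is also strict in (c) if users are not homogeneous, because $l$ is then strictly decreasing. If $p=\overline L$, then $g(r^\circ)=l(r^\circ)\le l(r^\dagger)=g(r^\dagger)$, so $r^\circ=r^\dagger$ and strictness follows as in (a).

Outside the stated exception, every optimum therefore has the same pair $(r^*,P^*)$. By Lemma~\ref{lem} and \eqref{eq:acc}, this pair determines all the claimed properties. \qed

\subsection*{C. The exception is necessary}

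If users are homogeneous and $p>\overline L$, then $g(r^\dagger)<l(r^\dagger)=0$. The pair $(r^\dagger,0)$ satisfies \eqref{eq:region}, and it is optimal because premiums are non-negative. Its profit is $\xi-g(r^\dagger)>\xi$.

\section*{Appendix IV. Proof of Propositions \ref{prop:social} and \ref{prop:users}}

Let $(r^*,P^*)$ come from any optimal solution. The pair $(r^\ddagger,u(r^\ddagger))$ satisfies \eqref{eq:region}. Feasibility of $(r^*,P^*)$, its optimality, and \eqref{eq:tight} give, in this order,
\[
g(r^*)\le P^*\le u(r^\ddagger)=g(r^\ddagger).
\]
Since $g-C^{\text{SO}}$ is constant, the two ends give Proposition~\ref{prop:social}. The users' total cost is $p\bar D+P^*$ with insurance and, by \eqref{eq:cu0}, $p\bar D+u(r^\ddagger)$ without it. So the middle inequality is Proposition~\ref{prop:users}. \qed

\end{document}
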